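# Low-Rank Gradients Come from Few Matrix–Vector Products: A Degree-Free Theorem for Polynomial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) fine-tuning assumes that each gradient has low rank, and history-based methods further assume that past gradients reveal the subspaces of future ones. We study what the first assumption implies for a polynomial loss whose gradient has rank at most $r$ everywhere. We prove that such a loss, whatever its degree and dimensions, can be evaluated exactly at every matrix $\mathbf W$ from $O(r^6)$ products $\mathbf Wv$ and $\mathbf W^\top u$, made in $r$ adaptive rounds. Conversely, $q$ products force gradient rank at most $q$. Gradient rank and matrix–vector complexity are therefore polynomially equivalent for polynomials, in analogy with the sensitivity theorem for Boolean functions. The main step finds fixed left and right subspaces of dimension $O(r^5)$, one of which meets the corresponding singular subspace of every gradient of maximal rank. The singular subspaces of an average of $\Theta(r^5)$ exact gradients at generic points have the same meeting property. This persistence fails for a smooth rational loss with rank-one gradients. The results concern exact rank and give no convergence rate.

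## 1 Introduction

ZO methods such as MeZO [2] fine-tune language models from loss values alone. They save the memory of backpropagation, but their variance grows with the number of parameters. LOZO [3] and SubZero [4] use low-rank perturbations, motivated by the low rank of observed gradients. AHZO, proposed by Fang, Jin, Chang and Gu [1], goes further and chooses its subspace from the singular value decomposition of an average historical gradient (AHG).

This last step raises a basic question. Low rank is a property of one gradient at a time, and a field of rank-one matrices can rotate through every direction. Why should earlier gradients say anything about the subspace at a new point?

There is one familiar reason. If a computation touches its weights through only $q$ matrix–vector products, its gradient has rank at most $q$, and the vectors it multiplies carry that gradient. The first of these vectors are fixed inputs, and the later ones are activations. But a loss may be built from millions of products and still have gradients of small rank. Flanders' argument [11] explains this situation for quadratics. In higher degree, polynomials with degenerate gradients have been known since Gordan and Noether [12] to be much more complicated.

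We show that for polynomials the familiar reason is the only one, up to a polynomial change in the rank. Our contributions are as follows.

- **A characterization of low-rank gradients.** A polynomial of maximal gradient rank $r$ needs at least $r$ and at most $1792r^6$ products for exact evaluation (Theorem 2). The bound holds at every input and involves neither the degree nor the dimensions.
- **A guarantee for historical subspaces.** For such a polynomial, average $448r^5$ or more exact gradients at generic points. Projecting out the left and right singular subspaces of this average leaves every gradient with rank at most $r-1$ (Theorem 1). No coherence, spectral gap or bound on drift is assumed.
- **The boundary of the result.** Both sides are needed, adaptivity is needed, and smoothness cannot replace polynomiality in the persistence theorem (Section 6).

## 2 Related Work

**Low-rank ZO Fine-tuning.** Besides [1, 3, 4], Allen et al. [5] recover approximately low-rank gradients by matrix sensing at each iterate. Thomas [6] reports that only a small leading part of measured gradient subspaces is reproducible. Liao and Kyrillidis [7] bound the rotation of gradient covariance subspaces under gradient flow. We ask what low rank alone forces on the loss.

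**Query Complexity.** Sun et al. [8] study particular problems in the matrix–vector model. For Boolean functions, Huang's theorem [9] makes sensitivity polynomially equivalent to decision-tree depth. Gradient rank plays the role of sensitivity here. Our recursion follows the classical conversion of certificates into decision trees [10], which uses the fact that conflicting certificates share a variable. That fact fails for matrices: the answers $\mathbf Wv$ and $\mathbf W^\top u$ can conflict through $u^\top\mathbf Wv$ without sharing a query. Most of our proof deals with these cross terms.

**Degenerate Gradients.** Gordan and Noether [12] refuted Hesse's claim that a form with vanishing Hessian determinant depends on fewer linear coordinates. Our Lemma 1 is an instance of their observation that such gradients are constant along lines. Ananyan and Hochster [13] prove structure theorems for polynomials with bounds that are independent of dimension but depend on degree. Over finite fields, D'haeseleer, Ihringer and Schmidt [14] study partitions analogous to the one given by Lemma 1, with dimension thresholds depending on the characteristic. We use the classical method of representing algebraic dependence by linear dependence of differentials [15].

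## 3 Preliminaries

### 3.1 Low-rank ZO Fine-tuning

Let $\mathcal F:\mathbb R^{m\times n}\to\mathbb R$ be a loss. ZO-SGD updates

$$
\mathbf W_{t+1}=\mathbf W_t-\eta\,\Phi_t(\mathbf Z_t)\,\mathbf Z_t,\qquad
\Phi_t(\mathbf Z)=\frac{\mathcal F(\mathbf W_t+\mu\mathbf Z)-\mathcal F(\mathbf W_t-\mu\mathbf Z)}{2\mu}. \tag{1}
$$

MeZO takes $\mathbf Z_t$ standard Gaussian, while AHZO confines its columns to a subspace. We study the exact AHG over a window of length $\nu$:

$$
\Delta=\frac1\nu\sum_{t=1}^{\nu}\nabla\mathcal F(\mathbf W_t). \tag{2}
$$

### 3.2 Gradient Rank and Matrix–Vector Complexity

The *gradient rank* of $\mathcal F$ is $\max_{\mathbf W}\operatorname{rank}\nabla\mathcal F(\mathbf W)$.

A *matrix–vector algorithm* knows $\mathcal F$ and accesses $\mathbf W$ only through products $\mathbf Wv$ and $\mathbf W^\top u$. Computation between products is unrestricted. A *round* is a batch of products chosen from earlier answers. We write $Q(\mathcal F)$ for the least number of products with which a deterministic algorithm returns $\mathcal F(\mathbf W)$ for every $\mathbf W$.

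Several layers are covered by placing them on the diagonal blocks of one matrix and letting $\mathcal F$ ignore the other entries. The rank of the gradient is then the sum of the layer ranks.

## 4 Methods

### 4.1 The Limitations of the Existing Alignment Bound

Corollary 1 of [1] gives a lower bound on alignment that tends to one as the smoothness constant $L$ tends to zero. It cannot hold as stated. The loss $u^\top\mathbf Wv$ is $L$-smooth for every $L>0$. Yet AHZO's first-period displacement has its columns in the initial subspace, which may be almost orthogonal to $u$. A guarantee for historical subspaces therefore needs a different basis.

### 4.2 Lowering the Rank via the Average Historical Gradient

Write $P_U^\perp$ for the orthogonal projector onto the complement of a subspace $U$. If $\mathcal F$ has gradient rank $r\ge1$, we say that $(U,V)$ *lowers* $\mathcal F$ when

$$
\operatorname{rank}\big(P_U^\perp\,\nabla\mathcal F(\mathbf W)\,P_V^\perp\big)\le r-1\qquad\text{for every }\mathbf W. \tag{3}
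$$

Equivalently, every gradient of rank $r$ has a column space that meets $U$ or a row space that meets $V$. Throughout, two subspaces *meet* if they share a nonzero vector.

Once the products along $U$ and $V$ are known, the loss on the unseen block has smaller gradient rank. It therefore suffices to find a lowering pair and repeat.

### 4.3 Algorithmic Design

**Algorithm 1** (evaluation by historical subspaces)

**Require:** a polynomial $\mathcal F$, a bound $r$ on its gradient rank, and products with a hidden $\mathbf W$.

Set $\nu=448r^5$, $f=\mathcal F$ and $\mathbf X=\mathbf W$. Repeat $r$ times:

1. Average $\nabla f$ at $\nu$ independent standard Gaussian matrices to obtain $\Delta$.
2. Take orthonormal bases $\mathbf U,\mathbf V$ of the column and row spaces of $\Delta$, and $\mathbf U_\perp,\mathbf V_\perp$ of their complements.
3. Query $\mathbf X^\top\mathbf U$ and $\mathbf X\mathbf V$. Form $\mathbf Y=\mathbf U\mathbf U^\top\mathbf X+\mathbf U_\perp\mathbf U_\perp^\top\mathbf X\mathbf V\mathbf V^\top$.
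4. Replace $f$ by $\mathbf M\mapsto f(\mathbf Y+\mathbf U_\perp\mathbf M\mathbf V_\perp^\top)$, and replace $\mathbf X$ by $\mathbf U_\perp^\top\mathbf X\mathbf V_\perp$.

**Return** $f(0)$.

The matrix $\mathbf X$ stays hidden, and each product with it costs one product with $\mathbf W$. Step 4 preserves the identity $f(\mathbf X)=\mathcal F(\mathbf W)$.

## 5 Structural Analysis

**Assumption 1. Polynomial loss:** $\mathcal F$ is a real polynomial, of any degree, in the entries of $\mathbf W$.

**Assumption 2. Exact low rank:** $\mathcal F$ has gradient rank $r\ge1$.

Under Assumption 1, a rank bound on a set of positive measure holds everywhere, because the minors of the gradient are polynomials. Complete proofs are in Appendix A.

**Theorem 1 (Persistent subspaces).** *Under Assumptions 1 and 2:*

*(a) Some pair $(U,V)$ with $\dim U,\dim V\le896r^5$ lowers $\mathcal F$.*

*(b) Let $\nu\ge448r^5$, and let $(\mathbf W_1,\dots,\mathbf W_\nu)$ have a joint density. Almost surely, the column and row spaces of the AHG in (2) lower $\mathcal F$.*

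**Remark 1 (ZO trajectories).** Part (b) applies to the points visited by full-batch MeZO whenever $\nabla\mathcal F(\mathbf W_0)\ne0$. Indeed, the map $\mathbf Z\mapsto\Phi_t(\mathbf Z)\mathbf Z$ has Jacobian determinant $\Phi_t^{mn-1}(\Phi_t+\langle\mathbf Z,\nabla\Phi_t\rangle)$. This is a nonzero polynomial if $\nabla\mathcal F(\mathbf W_t)\neq0$, so by induction each iterate has a conditional density. The conclusion (3) then holds at every matrix, however far it lies from the trajectory.

**Theorem 2 (Gradient rank and matrix–vector complexity).** *Under Assumptions 1 and 2,*

$$
r\;\le\;Q(\mathcal F)\;\le\;1792\,r^6, \tag{4}
$$

*and the upper bound is achieved in at most $r$ rounds. For each $\mathbf W$, Algorithm 1 returns $\mathcal F(\mathbf W)$ almost surely, using at most $896r^7$ products.*

*For both algorithms (almost surely for the second), the spans $U,V$ of all left and right queries carry the whole gradient: $P_U^\perp\nabla\mathcal F(\mathbf W)P_V^\perp=0$.*

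Thus a polynomial with rank-$r$ gradients is a feedforward computation of depth $r$ that applies its weights $O(r^6)$ times. It also follows that neither guessing nor randomness saves more than a polynomial number of products.

**Corollary 1.** *Let $\mathcal F$ be a polynomial. Then $Q(\mathcal F)\le1792q^6$ in either of the following cases:*

*(a) At every $\mathbf W$, the answers to some $q$ products determine $\mathcal F(\mathbf W)$.*

*(b) A measurable randomized algorithm with $q$ products returns exactly $\mathcal F(\mathbf W)$ with positive probability on a standard Gaussian input.*

**Remark 2 (Proof idea).** The products along the singular vectors of a maximal-rank gradient certify that gradient. Two certificates with different subspaces must therefore be inconsistent. Over $\mathbb C$, a dimension count shows that the queries of a certificate can be generated in order, each from the earlier answers and $O(r^2)$ guessed scalars. If no small fixed subspace met all certificates, we could match two of them one cross term at a time. This would produce consistent certificates with disjoint subspaces, a contradiction.

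## 6 Examples

**Both sides are needed.** For $v\ne0$, the loss $\|\mathbf Wv\|^2$ has gradient $2\mathbf Wvv^\top$. Its column space avoids any given proper subspace for almost every $\mathbf W$. Left subspaces alone, as used in AHZO, cannot give Theorem 1.

**Adaptivity is needed.** For nonzero $u,v$, the loss $u^\top W_1W_2W_3v$ with three $n\times n$ layers has gradient rank three. The middle block of its gradient is $(W_1^\top u)(W_3v)^\top$, which can be any rank-one matrix. A sum of $n$ gradients can therefore have rank at least $n$. If fixed $U,V$ carry every gradient, they also carry this sum, so $\dim U+\dim V\ge n$.

**Smoothness is not enough.** For $b\neq0$, let

$$
\mathcal F(\mathbf W)=b^\top Rb,\qquad R=(I+\mathbf W\mathbf W^\top)^{-1}.
$$

This loss is bounded and real analytic. Its Hessian is bounded because $R$, $R\mathbf W$ and $\mathbf W^\top R\mathbf W$ have operator norm at most one. Its gradient is $-2xy^\top$, where $x=Rb$ and $y=\mathbf W^\top x$.

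As $\mathbf W$ varies, $x$ spans $\mathbb R^m$ and $y$ spans $\mathbb R^n$. By analyticity, for any proper $U,V$ we have $x\notin U$ and $y\notin V$ almost everywhere. So no pair of proper subspaces lowers $\mathcal F$.

## 7 Conclusion

For polynomial losses, exactly low-rank gradients and evaluation from few matrix–vector products are the same property, up to a sixth power. Historical gradients identify subspaces that meet every gradient of maximal rank, and adaptive products account for the rest. We leave open the best exponent in (4) and the extension to entire functions.

## A Structural Analysis

### A.1 Conventions

We first work with complex symmetric $N\times N$ matrices, for which there is only one kind of product. Put $\langle u,v\rangle=u^\top v$, without conjugation. Let $f$ be a polynomial on this space, and define its symmetric gradient $G$ by $\partial_Xf(S)=\operatorname{tr}(XG(S))$.

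Let $c\ge1$ be the maximal rank of $G$. Call $S$ *regular* if $G(S)$ has rank $c$, and write $\tau(S)$ for the range of $G(S)$. Set

$$
\delta=4c^3,\qquad B=7c^3\ge\delta+c^2+2c,\qquad e=2c^2B=14c^5.
$$

Fix a countable algebraically closed field $k\subset\mathbb C$ containing the coefficients of $f$. A *tuple* is a finite list of complex numbers. Vectors and matrices are tuples, and a subspace is identified with the entries of its reduced echelon basis.

Let $h(x)$ be the transcendence degree of $k(x)$ over $k$, and put

$$
h(x\mid y)=h(x,y)-h(y),\qquad I(x;z\mid y)=h(x\mid y)-h(x\mid y,z).
$$

We omit $y$ when it is empty. Let $K_y$ be the algebraic closure of $k(y)$ in $\mathbb C$. An object is *defined over $y$* if it is defined over $K_y$. If $w$ lies in a subspace $E$ defined over $y$, then $h(w\mid y)\le\dim E$.

We use three standard facts.

**Generic points** [16]. The *locus* of $x$ over $y$ is the smallest variety defined over $y$ that contains $x$. It is irreducible, of dimension $h(x\mid y)$, and $x$ is called a *generic point* of it over $y$. Every irreducible variety defined over $y$ has such a point. Any two are related by an automorphism of $\mathbb C$ fixing $K_y$, and we call them *copies over $y$*. Choosing a point generic over $(y,z)$ shows that

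$$
\text{every }x\text{ has a copy }x^*\text{ over }y\text{ with }I(x^*;z\mid y)=0. \tag{5}
$$

**Krull's theorem** [17, Theorem 10.2]. On an irreducible complex affine variety, every component of the common zero set of $s$ polynomials has codimension at most $s$.

**Differentials** [17, Theorem 16.14]. Complex numbers are algebraically independent over $k$ exactly when their differentials in $\Omega_{\mathbb C/k}$ are linearly independent over $\mathbb C$.

Let $D(x)$ be the complex span of the differentials of the entries of $x$. Then $h(x)=\dim D(x)$ and $I(x;y)=\dim(D(x)\cap D(y))$. Moreover, $I(x;z\mid y)=0$ means that $D(x,y)\cap D(z,y)=D(y)$. In particular, $h$ and $I$ obey the usual chain rules and Shannon inequalities.

The space $D(w)\cap D(x)$ has codimension $h(w\mid x)$ in $D(w)$. Hence

$$
h(w)\le h(w\mid x)+h(w\mid x')+I(x;x'), \tag{6}
$$

and the same holds with every term conditioned on a further tuple.

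For a tuple $a$ of length $M$, define

$$
\mathcal N(a\mid y)=\{v\in\mathbb C^M:\langle v,\mathrm da\rangle\in D(y)\},\qquad\text{so that}\quad\dim\mathcal N(a\mid y)=M-h(a\mid y). \tag{7}
$$

This space has a basis with entries in $k(a,y)$. To see this, choose a transcendence basis among the entries of $(a,y)$ and differentiate the minimal polynomials of the other entries. All these constructions commute with automorphisms fixing $k$.

### A.2 Lemmas

**Lemma 1. Products certify the gradient.** *If $S$ is regular and a symmetric $X$ vanishes on $\tau(S)$, then $G(S+X)=G(S)$.*

*Proof.* Near $S$ the rank of $G$ is constant. By Cramer's rule, choose a matrix $Y$ whose columns form a basis of $\ker G$ and depend holomorphically on $G$. Since $X$ is symmetric with range in $\ker G(S)$, we have $X=YMY^\top$ at $S$ for some symmetric $M$. Keep $M$ fixed and consider the vector field $\xi=YMY^\top$.

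Differentiating $GY=0$ in any symmetric direction $Z$ and multiplying by $Y^\top$ gives $Y^\top(\partial_ZG)Y=0$. Symmetry of the Hessian now yields

$$
\operatorname{tr}(Z\,\partial_\xi G)=\operatorname{tr}(\xi\,\partial_ZG)=0.
$$

So $G$ is constant along the integral curve of $\xi$ from $S$. As $\xi$ depends only on $G$, this curve is $S+sX$. The identity $G(S+sX)=G(S)$ holds for small real $s$, and hence for all $s$ because $G$ is polynomial. □

**Lemma 2. Consistent certificates coincide.** *Let $S,S'$ be regular. Suppose that $S-S'$ vanishes on $\tau(S)\cap\tau(S')$ and that*

$$
\langle z,(S-S')z'\rangle=0\qquad\text{for all }z\in\tau(S),\ z'\in\tau(S'). \tag{8}
$$

*Then $\tau(S)=\tau(S')$.*

*Proof.* By the first hypothesis, there is a linear map $T$ on $H=\tau(S)+\tau(S')$ that equals $S$ on $\tau(S)$ and $S'$ on $\tau(S')$. By (8), $\langle p,Tp'\rangle=\langle p',Tp\rangle$ for $p,p'\in H$.

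Extend the pairing $\langle Tp,y\rangle$ on $H\times\mathbb C^N$ to a symmetric bilinear form by setting it to zero on a complement of $H$. Let $S''$ be its matrix. Lemma 1 gives $G(S)=G(S'')=G(S')$. □

**Lemma 3. An ordering with nearly free answers.** *Let $S$ be a generic symmetric matrix over $k$. There is a basis $z_1,\dots,z_c$ of $\tau(S)$ such that, with $a_i=Sz_i$, $z_{c+1}=0$ and*

$$
x_i=(z_1,a_1,\dots,z_i,a_i,z_{i+1})\qquad(0\le i\le c),
$$

*we have*

$$
h(a_i\mid x_{i-1})\ge N-\delta\qquad(1\le i\le c). \tag{9}
$$

*Proof.* Suppose $t=(z_1,a_1,\dots,z_{i-1},a_{i-1})$ has been chosen, with $i\le c$. Let $\mathcal X$ be the locus of $S$ over $t$. Every $S'\in\mathcal X$ satisfies the closed conditions

$$
S'z_l=a_l,\qquad\operatorname{rank}[z_l,\ G(S')]\le c\qquad(l<i).
$$

In particular, $z_l\in\tau(S')$ whenever $S'\in\mathcal X$ is regular.

Choose $c$ columns of $G$ that are independent at $S$, and call this polynomial submatrix $P$. The $c^2$ equations

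$$
P(S)^\top(S-S')P(S')=0
$$

hold at $S'=S$. By Krull's theorem, they cut out a component $\mathcal Y\subset\mathcal X$ through $S$ of codimension at most $c^2$.

Take $S'$ generic in $\mathcal Y$ over $(S,t)$. Since $P$ has rank $c$ at $S\in\mathcal Y$, it has rank $c$ at $S'$. Thus $S'$ is regular, (8) holds, and

$$
I(S;S'\mid t)=h(S'\mid t)-h(S'\mid S,t)\le\dim\mathcal X-\dim\mathcal Y\le c^2.
$$

If $\tau(S)\cap\tau(S')$ were spanned by $z_1,\dots,z_{i-1}$, Lemma 2 would give $\tau(S)=\tau(S')$, which is impossible because $i-1<c$. So we can choose $z_i$ in the intersection and outside that span. By (6),

$$
h(z_i\mid t)\le c^2+2c. \tag{10}
$$

Given $x_c$, the matrix $S$ lies in an affine space of dimension $\binom{N-c+1}{2}$. Therefore

$$
h(x_c)\ge\binom{N+1}{2}-\binom{N-c+1}{2}=cN-\binom c2.
$$

The chain rule and (10) give

$$
\sum_{i=1}^c\big(N-h(a_i\mid x_{i-1})\big)\le c(c^2+2c)+\binom c2\le\delta.
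$$

Each summand is nonnegative, which proves (9). □

**Lemma 4. Decoupling.** *If $D(x)\cap D(y)\cap D(w)=0$, then $y$ has a copy $y^*$ over $w$ with $I(x;y^*)=0$.*

*Proof.* By (5), take a copy with $I(x;y^*\mid w)=0$. Then $D(x)\cap D(y^*)\subset D(w)$, so it suffices to show that $D(x)\cap D(y^*)\cap D(w)=0$.

Let $A(x)$ and $A'(y)$ be basis matrices of $\mathcal N(w\mid x)$ and $\mathcal N(w\mid y)$, written as rational functions over $K_w$. Then $A'(y^*)$ is a basis matrix of $\mathcal N(w\mid y^*)$.

The point $(x,y^*)$ is generic over $w$ in the product of the loci of $x$ and $y$, and this product contains $(x,y)$. Hence

$$
\operatorname{rank}[A(x),A'(y^*)]\ge\operatorname{rank}[A(x),A'(y)].
$$

So the dimension of $\mathcal N(w\mid x)\cap\mathcal N(w\mid y^*)$ is at most that of $\mathcal N(w\mid x)\cap\mathcal N(w\mid y)$. These two spaces are the preimages of the two triple intersections under the surjection $v\mapsto\langle v,\mathrm dw\rangle$ onto $D(w)$. The second triple intersection is zero, so the first is too. □

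We now compare two certificates. A *stage* is any copy over $k$ of a tuple $x_i$ from Lemma 3. We keep the same notation for its components and initial segments, and use primes for a second stage. Every stage satisfies (9) for the answers it contains. Put $Z_i=\operatorname{span}(z_1,\dots,z_{i+1})$, which is defined over $x_i$ and has dimension at most $c$.

Suppose that stages $x_i,x'_j$ have matching cross terms:

$$
\langle a_l,z'_s\rangle=\langle z_l,a'_s\rangle\qquad(1\le l\le i,\ 1\le s\le j). \tag{11}
$$

Differentiation gives elements of $D(x_l)\cap D(x'_s)$:

$$
\omega_{ls}:=\langle z'_s,\mathrm da_l\rangle-\langle a'_s,\mathrm dz_l\rangle=\langle z_l,\mathrm da'_s\rangle-\langle a_l,\mathrm dz'_s\rangle. \tag{12}
$$

Call $(x_i,x'_j)$ *linked* if (11) holds and, for all $0\le i_0\le i$ and $0\le j_0\le j$,

$$
D(x_{i_0})\cap D(x'_{j_0})=\operatorname{span}\{\omega_{ls}:l\le i_0,\ s\le j_0\}. \tag{13}
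$$

Informally, the cross terms are the only relations between the two stages. Being linked is symmetric, passes to initial segments, and is preserved by automorphisms over $k$. It implies $I(x_i;x'_j)\le c^2$.

The next two lemmas assume the following hypothesis, which we will then refute.

**(H)** *No subspace of dimension at most $e$ meets $\tau(S)$ for every regular $S$.*

**Lemma 5. Linked queries avoid small subspaces.** *Assume (H). Let $(x_i,x'_j)$ be linked, and let $E$ be a subspace defined over $x_i$ with $\dim E\le e$. Every nonzero $w\in E\cap Z'_j$ satisfies*

$$
h(w)>(2c+1-i-j)B. \tag{14}
$$

*In particular, $E\cap Z'_j=0$ if $\dim E\le\delta$.*

*Proof.* The last assertion follows from (14). Indeed, (6) would give $h(w)\le\delta+c+c^2\le B$, while $i+j\le2c$.

To prove (14), take a counterexample with $i+j$ minimal. Let $\sigma$ be the linear span of the locus of $w$ over $x'_j$. Then $w\in\sigma\subset Z'_j$, and $\sigma$ is defined over $x'_j$. Successive generic points of the locus span $\sigma$ after at most $c$ steps, and each is a copy of $w$. Therefore

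$$
h(\sigma)\le c\,h(w),\qquad D(\sigma)\subset D(x'_j). \tag{15}
$$

*Case 1: $D(x_i)\cap D(\sigma)\cap D(w)=0$.* Lemma 4 gives a copy $\sigma^*$ of $\sigma$ over $w$ with $I(x_i;\sigma^*)=0$. It still contains $w$.

Since $x'_j$ is a stage, $\sigma\subset\tau(S')$ for some $S'$ generic over $k$. Applying the automorphism that sends $\sigma$ to $\sigma^*$ gives a generic $S^*$ with $\sigma^*\subset\tau(S^*)$. By (5), replace $S^*$ by a copy over $\sigma^*$ with $I(x_i;S^*\mid\sigma^*)=0$. The chain rule gives $I(x_i;S^*)=0$, so $S^*$ is a generic symmetric matrix over $x_i$.

Identify $E$ with a basis matrix. The closed condition

$$
\operatorname{rank}[E,\ G(S)]<\dim E+c
$$

is defined over $x_i$. It holds at $S^*$ because $w\in E\cap\tau(S^*)$. It therefore holds for every $S$, contradicting (H).

*Case 2: there is a nonzero $\omega\in D(x_i)\cap D(\sigma)\cap D(w)$.* By (13) and (15), we have $i,j\ge1$ and $\omega=\sum_{l,s}\lambda_{ls}\omega_{ls}$. Fix the largest $s$ for which some $\lambda_{ls}\ne0$, and put

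$$
y=\sum_{l\le i}\lambda_{ls}z_l\in Z_{i-1}\setminus\{0\}.
$$

The second expression in (12) shows that $\omega\equiv\langle y,\mathrm da'_s\rangle$ modulo $D(x'_{s-1})$. Thus $y$ belongs to both

$$
E_1=\mathcal N(a'_s\mid x'_{s-1},w)\qquad\text{and}\qquad E_2=\mathcal N(a'_s\mid x'_{s-1},\sigma).
$$

The first space bounds $h(y)$. It is defined over $(x'_j,w)$ and, by (7) and (9), has dimension at most $\delta+h(w)$. Hence

$$
h(y\mid x'_j)\le h(w\mid x'_j)+\dim E_1\le c+\delta+h(w).
$$

Applying (6) to $x_{i-1}$ and $x'_j$ gives

$$
h(y)\le h(w)+\delta+2c+c^2\le\big(2c+1-(i-1)-j\big)B.
$$

The second space is defined over $x'_j$. By (7), (9) and (15),

$$
\dim E_2\le\delta+c\,h(w)\le\delta+c(2c-1)B\le e.
$$

So the linked pair $(x'_j,x_{i-1})$, the space $E_2$ and the vector $y$ form a counterexample with a smaller index sum. This contradicts minimality. □

**Lemma 6. Matching all cross terms.** *Under (H), there is a linked pair $(x_c,x'_c)$.*

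*Proof.* Fix $x_c$. By (5), choose a stage $x'_0$ with $I(x_c;x'_0)=0$. This pair is linked.

Suppose $(x_c,x'_{j-1})$ is linked. Extend $x'_{j-1}$ to a stage $x'_j$, and use (5) to arrange $I(x'_j;x_0\mid x'_{j-1})=0$. Then $I(x_0;x'_j)=0$, so $(x_0,x'_j)$ is linked.

For $i=1,\dots,c$ in turn, we modify $x'_j$ so that $(x_i,x'_j)$ becomes linked. At each step, $(x_i,x'_{j-1})$ and $(x_{i-1},x'_j)$ are already linked. Put

$$
C=(x_{i-1},x'_{j-1}),\qquad\alpha=\langle a_i,z'_j\rangle,\qquad\beta=\langle z_i,a'_j\rangle.
$$

*Both numbers are transcendental over $K_C$.* Suppose $\mathrm d\alpha\in D(C)$. Since $z'_j$ is part of $C$,

$$
\langle z'_j,\mathrm da_i\rangle=\xi_1+\xi_2\qquad\text{with }\xi_1\in D(x_{i-1}),\ \xi_2\in D(x'_{j-1}).
$$

Then $\xi_2$ also lies in $D(x_i)$. By (12) and (13), it is congruent modulo $D(x_{i-1})$ to $\sum_{s<j}\lambda_s\langle z'_s,\mathrm da_i\rangle$ for some scalars $\lambda_s$. Consequently,

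$$
0\ne z'_j-\sum_{s<j}\lambda_sz'_s\in\mathcal N(a_i\mid x_{i-1})\cap Z'_{j-1}.
$$

The space $\mathcal N(a_i\mid x_{i-1})$ is defined over $x_i$ and has dimension at most $\delta$. This contradicts Lemma 5. The argument for $\beta$ is symmetric.

*Matching them.* There is therefore an automorphism fixing $K_C$ that sends $\beta$ to $\alpha$. Apply it to $x'_j$. Then use (5) to replace $x'_j$ by a copy over $(C,\alpha)$ with $I(x'_j;x_i\mid C,\alpha)=0$.

Both operations fix $C$, so the two smaller pairs stay linked and $x'_{j-1}$ is unchanged. Now $\beta=\alpha$, so (11) holds for $(x_i,x'_j)$.

*No other relation appears.* Let $\xi\in D(x_i)\cap D(x'_j)$. Conditional independence gives $\xi\in D(C)+\mathbb C\,\mathrm d\alpha$. Since $\omega_{ij}\equiv\mathrm d\alpha$ modulo $D(C)$, there is a scalar $\lambda$ with

$$
\xi-\lambda\omega_{ij}=\xi_1+\xi_2,\qquad\xi_1\in D(x_{i-1}),\ \xi_2\in D(x'_{j-1}).
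$$

The left side lies in $D(x_i)\cap D(x'_j)$. Hence $\xi_1\in D(x_{i-1})\cap D(x'_j)$ and $\xi_2\in D(x_i)\cap D(x'_{j-1})$. Both are combinations of the $\omega_{ls}$, by (13) for the smaller pairs.

Thus $(x_i,x'_j)$ is linked, which completes both inductions. □

### A.3 Theorems

**Theorem 3.** *Let $f$ be a polynomial on complex symmetric matrices whose gradient has maximal rank $c\ge1$. Some subspace of dimension at most $14c^5$ meets $\tau(S)$ for every regular $S$.*

*Proof.* Otherwise (H) holds, and Lemma 6 gives a linked pair $(x_c,x'_c)$. These stages come from regular matrices $S,S'$ with $\tau(S)=Z_c$ and $\tau(S')=Z'_c$.

Lemma 5 with $E=Z_c$ gives $\tau(S)\cap\tau(S')=0$, and (11) gives (8). Lemma 2 now yields $\tau(S)=\tau(S')$, which is impossible because $c\ge1$. □

**Proof of Theorem 1.** Extend $\mathcal F$ to complex matrices. This preserves its gradient rank. Let $N=m+n$, and let $f(S)$ be $\mathcal F$ applied to the upper right $m\times n$ block $\mathbf W$ of $S$. Then

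$$
G(S)=\frac12\begin{pmatrix}0&\nabla\mathcal F(\mathbf W)\\\nabla\mathcal F(\mathbf W)^\top&0\end{pmatrix}.
$$

So $c=2r$, and $\tau(S)$ is the direct sum of the column and row spaces of $\nabla\mathcal F(\mathbf W)$. Theorem 3 supplies a subspace $E\subset\mathbb C^m\oplus\mathbb C^n$ of dimension at most $e=448r^5$.

(a) Let $U$ and $V$ be spanned by the real and imaginary parts of the two components of vectors in $E$. Each has dimension at most $2e$. For a real gradient of rank $r$, take a nonzero vector in $E\cap\tau(S)$. One of its four real or imaginary components is nonzero. That component lies in $U$ and the column space, or in $V$ and the row space. This is (3).

(b) Write $G_t=G(S_t)$, and let $\rho$ be the maximal rank of $G_1+\dots+G_\nu$. We claim that, for all $S_1,\dots,S_{\nu+1}$,

$$
\operatorname{rank}[G_1+\dots+G_\nu,\ G_{\nu+1}]<\rho+c. \tag{16}
$$

We use the trace argument from Cochran's theorem. If (16) fails somewhere, it fails on a nonempty Zariski-open set. We can then choose a point at which it fails for every permutation of the indices. With $A=\sum_{t\le\nu+1}G_t$, each $G_t$ has rank $c$ and its range does not meet that of $A-G_t$.

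Fix $A^-$ with $AA^-A=A$. For each $t$, write $A-G_t=P_1M_1P_1^\top$ and $G_t=P_2M_2P_2^\top$, where $M_1,M_2$ are invertible and $P=[P_1,P_2]$ has full column rank. The identity $AA^-A=A$ gives

$$
P^\top A^-P=\operatorname{diag}(M_1^{-1},M_2^{-1}),
$$

so $\operatorname{tr}(A^-G_t)=c$. Summing over $t$,

$$
\operatorname{rank}A=\operatorname{tr}(A^-A)=(\nu+1)c.
$$

Thus the $\nu+1$ ranges are linearly independent. Each meets $E$, so $\dim E\ge\nu+1>e$. This contradiction proves (16).

The real tuples $(\mathbf W_1,\dots,\mathbf W_\nu)$ for which the sum has rank below $\rho$ lie in the zero set of a nonzero polynomial, so they have probability zero. For every other tuple, (16) says that the range of the sum meets $\tau(S)$ for all regular $S$. That range is the direct sum of the column and row spaces of $\Delta$. Taking real or imaginary parts gives (3). □

**Proof of Theorem 2.** *Lower bound.* Run an algorithm on $\mathbf W$, and let $U,V$ be the spans of its left and right queries. Every matrix $\mathbf W+P_U^\perp\mathbf M P_V^\perp$ gives the same answers, so $\mathcal F$ is constant on this affine space. Hence

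$$
P_U^\perp\nabla\mathcal F(\mathbf W)P_V^\perp=0,\qquad\text{and so}\qquad\operatorname{rank}\nabla\mathcal F(\mathbf W)\le\dim U+\dim V. \tag{17}
$$

Choosing $\mathbf W$ of maximal gradient rank gives $Q(\mathcal F)\ge r$.

*Upper bound.* In each round, take the pair from Theorem 1(a) for the current polynomial $f$, and perform steps 3 and 4 of Algorithm 1. The new function is a polynomial with gradient $\mathbf U_\perp^\top\nabla f\,\mathbf V_\perp$, so its gradient rank is smaller by at least one. After at most $r$ rounds it is constant and equals $\mathcal F(\mathbf W)$. Each round uses at most $1792r^5$ products, which proves (4).

For Algorithm 1, Theorem 1(b) gives the same decrease almost surely in every round in which $f$ is nonconstant. Since $\operatorname{rank}\Delta\le\nu r$, the total cost is at most $2\nu r^2=896r^7$.

In both cases $\mathcal F$ ends constant on the set of matrices consistent with the answers, so (17) gives the last assertion. □

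**Proof of Corollary 1.** In case (a), the argument for (17) bounds the gradient rank by $q$.

In case (b), condition on the algorithm's random seed and its answers. Each query is fixed by the preceding information and reveals a linear function of a Gaussian. By induction, $\mathbf W$ is conditionally a nondegenerate Gaussian on the affine space of consistent matrices. A nonconstant polynomial on that space equals the output with probability zero. So, with positive probability, $\mathcal F$ is constant there. By (17), $\operatorname{rank}\nabla\mathcal F\le q$ on a set of positive measure, and hence everywhere.

In both cases the claim follows from Theorem 2, or is trivial if $\mathcal F$ is constant. □

## B Limitations

The theorems require a polynomial loss and exact rank. They apply region by region to piecewise polynomial losses, but they do not cover softmax or normalization layers. Theorem 1(b) uses exact gradients and both singular subspaces, so it is not a guarantee for AHZO's noisy one-sided update. It also gives no lower bound on the fraction of gradient energy captured. Finally, the bounds are informative only when the dimensions exceed a polynomial in $r$, and they count products with the weights rather than running time.
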